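# Evaluation of Large Language Models via Counterfactual Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Two similar language models can be compared with fewer samples if they generate with the same randomness. We determine how large the savings can be when the score is a black box and the responses are so long that the models almost never write the same text. Suppose that their next-token probabilities agree up to a factor $1\pm\delta$, and that about $k$ sampling decisions per response are pivotal for the score, in mean square. We show that the best protocol scoring two responses per prompt, as coupled generation does, needs $\Theta(\delta k/\varepsilon^2)$ responses to estimate the score difference within $\varepsilon$. We then give an unbiased estimator that needs only $O(\delta^2k^2\varepsilon^{-2}\log\frac1{\delta k})$, whatever the length of the responses, and prove that this is optimal up to the logarithm. The savings of coupled generation can therefore be squared. The estimator bisects a Markov chain of counterfactual responses to find the rare steps at which the score changes. For $\varepsilon$ above order $\delta^2k^2$, one set of scored responses from a reference model suffices to evaluate $M$ nearby models, and its size grows only as $\log M$.

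## 1 Introduction

Developers of large language models (LLMs) constantly compare near copies of one model, such as successive checkpoints or quantized versions. The differences are small and easily hidden by sampling noise. Corvelo Benz et al. [1] proposed coupled generation, in which the models share that noise. They proved that it reduces variance in certain single-token settings, and they observed savings of up to 75% in experiments.

Two questions remain. How much can be saved on long responses? Is averaging coupled pairs the best use of the shared noise? Length matters because small per-token differences accumulate. Two nearly identical models can have nearly disjoint response distributions, and then neither importance sampling nor skipping identical responses helps.

A stylized example suggests that much more can be saved. Model $p$ writes a long string of fair bits, and model $q$ writes bits of mean $(1+\delta)/2$. The score is the bit at an unknown position, or its complement. Averaging independent scores identifies the better model after about $1/\delta^2$ responses. Averaging coupled pairs takes about $1/\delta$, because one must wait for a pair with different scores.

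Instead, take a response of $p$ and ask what $q$ would have written. Then ask what $p$ would have written given only that second response, and continue. After $1/\delta$ steps, the first and last responses have different scores with constant probability. Bisection then finds two consecutive responses with different scores, after scoring $O(\log(1/\delta))$ responses. This is the informative coupled pair that we were waiting for.

For general models, two obstacles arise. Bisection favors score changes that persist, so its output is biased. Also, traversing the chain seems to require generating every response on it. We remove both obstacles.

**Our contributions.** For any coupling of any two models, let $\varphi$ be the probability that the counterfactual score differs from the factual one, given the factual response. The cost of averaging coupled pairs is governed by $\mathbb E\varphi$. We give an unbiased estimator whose scoring cost is governed by $\mathbb E\varphi^2$ (Theorem 2).

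We then construct a coupling whose chain can be advanced without calling either model, so that generation becomes as cheap as scoring (Theorem 4). Together with our lower bounds (Theorem 6), this gives the following worst-case numbers of responses. The score difference is at most $2\delta k$, so the last column describes estimation at its natural scale.

| Protocol | Error $\varepsilon$ | Error a small constant times $\delta k$ |
|---|---|---|
| Independent generation | $\Theta(1/\varepsilon^2)$ | $\Theta(1/(\delta k)^2)$ |
| Best with two responses per prompt | $\Theta(\delta k/\varepsilon^2)$ | $\Theta(1/(\delta k))$ |
| Best overall | $\delta^2k^2/\varepsilon^2$, up to a factor $O(\log\frac1{\delta k})$ | $O(\log\frac1{\delta k})$ |

We also show that many variants of a model can be evaluated without scoring any of their responses (Theorem 5). Finally, we extend the estimators to coupled and independent win-rates (Proposition 7).

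**Related work.** Coupled generation is a form of common random numbers [2] and builds on causal models of sampling [3, 4, 5]. The closest follow-ups to [1] exploit identical responses. Zhang et al. [6] omit scores that cancel from a comparison. The authors of [7] cross two coupled pairs to estimate independent win-rates, with costs governed by the probability that coupled responses differ. Our bounds remain useful when that probability is close to one. Smoothed perturbation analysis [8] also improves on common random numbers, but it needs analytic knowledge of where the score jumps.

Our search step, bisection on random walks of dyadic lengths, is due to Chakrabarty and Seshadhri [9], following Belovs and Blais [10]. They used it to test monotonicity, and they observed that an edge is easy to find when walks from its endpoints keep their value. Related walks estimate the influence and noise sensitivity of monotone functions with about $\sqrt n$ queries in dimension $n$ [11, 12]. A heuristic bisection for pivotal tokens appears in [13].

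Our weights combine multiple importance sampling [14] with inverse binomial sampling [15]. The quantity $\mathbb E\varphi^2$ has the form of Marton's weak transport cost [16], and our choice between two candidate tokens resembles tournament sampling [17]. To our knowledge, the variance bound, the chain that advances without the models, and the resulting sample complexities are new.

## 2 A Causal Model for Chains of Counterfactual Generations

A prompt $S$ is drawn from a benchmark, and an LLM responds with $K$ tokens, padded if necessary. We identify an LLM with its next-token distributions. As in [1], token $i$ is $f_T(d_i,U_i)$, where $d_i$ is the next-token distribution, the noise variables $U_i$ are i.i.d., and $f_T(d,U_i)\sim d$. The Gumbel-Max sampler is one example.

A fixed, unknown function $R(s,x)\in[0,1]$ scores response $x$ to prompt $s$. We want to estimate
$$\Delta=\mathbb E_{Y\sim q}\,R(S,Y)-\mathbb E_{X\sim p}\,R(S,X).$$
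A *query* evaluates $R$ once. A *generation* is a left-to-right pass that calls each of $p$ and $q$ at most once per token.

**The counterfactual chain.** Fix a coupling of a run of $p$ and a run of $q$ on the same prompt. A run consists of the prompt and the response, and may carry auxiliary variables. Let $Z_0$ be a run of a model chosen by a fair coin, labeled with that model. Given $Z_t$, draw a run $Z_{t+1}$ of the other model from its conditional law under the coupling. For the coupling of [1], a step draws the noise from its posterior given the current response, and then regenerates with the other model.

This chain is stationary and reversible, and every step is a coupled pair. Write $G(z)$ for the score of a run, and call a step a *flip* if it changes the score. Define
$$\varphi(z)=P\big(G(Z_1)\ne G(Z_0)\mid Z_0=z\big),\qquad v=\mathbb E\varphi(Z_0),\qquad \Psi=\mathbb E\varphi(Z_0)^2 .$$
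Then $v^2\le\Psi\le v$. The score difference of a coupled pair has variance at most $v$, and exactly $v-\Delta^2$ for binary scores.

**A chain that advances without the models.** Let $0<\delta\le1/4$. We call $q$ *$\delta$-close* to $p$ if, in every context, each token $a$ satisfies $|q(a)-p(a)|\le\delta\,p(a)$.

Give each position two independent noise values $U_i^+$ and $U_i^-$. For $b\in\{\pm1\}^K$, let $X(b)$ be the response of $p$ that uses $U_i^{b_i}$ at position $i$. Let $G(b)=R(S,X(b))$. We suppress $S$ and $U$ in the notation, and conditioning on a bit vector always includes them.

Uniform bits give a response of $p$. To obtain a response of $q$, draw bits $c_1,\dots,c_K$ in order. At position $i$, the prefix of $X(c)$ determines the next-token distributions $p$ and $q$. Set
$$t^\pm=f_T(p,U_i^\pm),\qquad \beta_i=\frac{q(t^+)}{p(t^+)}-\frac{q(t^-)}{p(t^-)}\in[-2\delta,2\delta],$$
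and draw $c_i\in\{\pm1\}$ with mean $\beta_i$. To couple $c$ with a run of $p$, put
$$\rho^2=\frac{1-2\delta}{1+2\delta},\qquad \eta=\frac{1-\rho^2}{2}\le2\delta .$$
Given $c$, draw the bits of $b$ independently with
$$\mathbb E[b_i\mid c]=\rho\,\frac{c_i-\beta_i}{\sqrt{1-\beta_i^2}}.\tag{1}$$
We call this the *two-candidate coupling*. The normalization in (1) makes the dependence on the models cancel after two steps. All proofs are in Appendix A.

**Proposition 1.** *Let $q$ be $\delta$-close to $p$, and draw $b$ and $b'$ independently from (1) given $c$.*

1. *$X(c)$ has the law of a response of $q$. Equation (1) defines a distribution, and $P(b_i\ne c_i\mid c)\le\eta$.*
2. *Given $S$ and $U$, the vector $b$ is uniform, and $b'$ arises from it by changing each bit independently with probability $\eta$.*
3. *One generation suffices to draw $c$ given $(b,b')$.*

Thus the runs of $p$ along the chain follow a simple random walk on bit vectors. A run of $q$ can be filled in from its two neighbors when it is needed.

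## 3 Evaluation Based on Benchmark Datasets

We first describe the estimator for an arbitrary stationary reversible chain with a score $G$, where $\varphi$, $v$ and $\Psi$ are defined as above. A *mark* $h$ assigns to each step a number in $[-1,1]$, which is zero unless the step is a flip. It may use fresh randomness. On a counterfactual chain, we take the score of the $q$-run minus the score of the $p$-run, so that $\mathbb Eh(Z_0,Z_1)=\Delta$.

To *search* a path of $2^j$ steps, query its endpoints and return nothing if their scores agree. Otherwise query the midpoint. Keep the left half if its end scores differ, and the right half if they do not. Repeat until one step remains, and return that flip. A search uses at most $j+2$ queries.

> **Algorithm 1 (one round).** The input is a depth $L\ge0$. Let $B=2^{L+1}-1$.
>
> 1. For each $j=0,\dots,L$, search an independent stationary path of $2^j$ steps.
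> 2. For each returned flip $e$, run independent trials until one succeeds, and set $W=(\text{number of trials})/B$. A trial does the following:
>    - Pick uniformly one of the $B$ pairs $(j,t)$ with $0\le j\le L$ and $0\le t<2^j$.
>    - Place $e$ at step $t$ of a path of $2^j$ steps, and complete the path by running the chain outward from both ends of $e$.
>    - Succeed if searching this path returns step $t$.
> 3. Output the sum of $h(e)W$ over the returned flips.

The trials measure how hard each flip was to find. A well hidden flip needs many trials, but it is rarely returned, so the expected cost stays small.

**Theorem 2.** *For every $L$, the output has mean $\mathbb Eh(Z_0,Z_1)$ and variance at most $32\Psi+4v/B$. In expectation, a round returns at most $Bv$ flips and makes at most $2(L+1)(1+Bv)$ queries.*

*In particular, let $0<\kappa\le1$ satisfy $\Psi\le\kappa^2$, and take the least $L$ with $B\ge1/\kappa$. Then the variance is at most $36\kappa^2$. In expectation, a round returns at most $3$ flips and makes at most $8\log_2(4/\kappa)$ queries.*

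The theorem assumes nothing about the models and applies to the Gumbel-Max coupling of [1]. When the risk of a flip is spread evenly over responses, $\Psi=O(v^2)$, and the savings in queries are squared. To save generations too, we use the two-candidate coupling. We bound its $\Psi$ through a property of the reference model and the score alone.

Call position $i$ *pivotal* at $b$ if changing $b_i$ changes $G(b)$. In words, redrawing token $i$ with its spare noise, and continuing with the same later noise, changes the score. Let $N(b)$ be the number of pivotal positions.

A *$\delta$-biased process* first draws the prompt. For $i=1,\dots,K$, it draws a fresh pair $(U_i^+,U_i^-)$ and then a bit $b_i$, whose mean given everything drawn so far lies in $[-2\delta,2\delta]$. This is a source of the type studied by Santha and Vazirani [18].

**Definition.** The pair $(p,R)$ is *$(k,\delta)$-stable* if $\mathbb E\,N(b)^2\le k^2$ under every $\delta$-biased process.

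The parameter $k$ can be independent of the length even when the score reads the entire response. A canonical case is a long answer in which every part must be correct.

**Proposition 3.** *Suppose that, given the prompt, $p$ generates consecutive segments of $w$ tokens independently, with arbitrary dependence inside each segment. Let $R=1$ if every segment passes its own check, and $R=0$ otherwise. If $\delta w\le1/4$, then $(p,R)$ is $(7w,\delta)$-stable, for any number of segments and any checks.*

The second model $q$ need not share this structure. We can now state the main result.

**Theorem 4.** *Let $k\ge1$ and $\delta k\le1/4$. Suppose that $(p,R)$ is $(k,\delta)$-stable and $q$ is $\delta$-close to $p$. Then the two-candidate coupling has $v\le2\delta k$ and $\Psi\le10\delta^2k^2$. Algorithm 1 with $\kappa=4\delta k$ is unbiased for $\Delta$ and has variance $O(\delta^2k^2)$. In expectation, it uses at most $8\log_2\frac1{\delta k}$ queries and at most as many generations.*

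*Hence, for $\varepsilon\le\delta k$, one can estimate $\Delta$ within $\varepsilon$ with probability at least $2/3$ using an expected*
$$O\Big(\frac{\delta^2k^2}{\varepsilon^2}\,\log\frac1{\delta k}\Big)$$
*queries and generations. The bound does not depend on $K$ or on the vocabulary.*

The walk of $p$-runs does not involve $q$, so we can search it before seeing any other model. At each flip, we record a pivotal position. A candidate model is later evaluated by which of the two noise values it selects at that position.

**Theorem 5.** *Let $(p,R)$ be $(k,\delta)$-stable, with $k\ge1$ and $56\,\delta^2k^2\le\varepsilon\le\delta k$. For every $M\ge1$, one can build a dataset using only $p$ and an expected*
$$O\Big(\frac{\delta^2k^2}{\varepsilon^2}\,\log(2M)\,\log\frac K{\delta k}\Big)$$
*queries and generations, with the following property. Let $q_1,\dots,q_M$ be $\delta$-close to $p$ and chosen independently of the dataset. With probability at least $2/3$, all their score differences from $p$ can be estimated within $\varepsilon$ with no further query. Each model needs an expected $O(\delta^2k^2\varepsilon^{-2}\log(2M))$ generations.*

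This holds even when the $M+1$ response distributions are pairwise almost disjoint.

Both theorems are optimal up to their last logarithmic factor. In the lower bound, the evaluator knows all the models, has unlimited computation, and may query any responses adaptively.

**Theorem 6.** *There is an absolute constant $c_0>0$ such that the following holds. Let $k\ge3$, $\delta k\le1/8$, $\varepsilon\le c_0\delta k$ and $M\ge1$. There are a benchmark with arbitrarily many prompts, a model $p$, and at most $M$ models $\delta$-close to $p$, with the following property.*

*Suppose that, whenever $R$ is binary and $(p,R)$ is $(k,\delta)$-stable, an evaluator makes at most $n$ queries in expectation and estimates all score differences within $\varepsilon$ with probability at least $2/3$. Then*
$$n\ge c_0\,\frac{\delta^2k^2}{\varepsilon^2}\log(2M).$$
*If it queries at most two responses to each prompt, then*
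$$n\ge c_0\,\frac{\delta k}{\varepsilon^2}\log(2M).$$

The second bound covers one coupled pair per prompt under any coupling, followed by any reweighting or other processing. For $M=1$, averaging two-candidate pairs attains it, since $v\le2\delta k$. So no choice of sampler can give the rate of Theorem 4 to a protocol with two responses per prompt.

## 4 Evaluation Based on Pairwise Comparisons

Coupled and independent generation define different win-rates and can rank models differently [1]. Our estimators apply to both.

For the coupled win-rate, we assume as in [1] that preferences are induced by unobserved scores. For independent win-rates, we allow any judge $J(s,x,y)\in\{0,\frac12,1\}$ with $J(s,x,y)+J(s,y,x)=1$, so that a tie counts as half a win.

**Proposition 7.**

1. *For any coupling, Algorithm 1 can estimate the probability that $q$ strictly beats $p$ in a coupled pair, with the guarantees of Theorem 2 and with comparisons in place of queries.*
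2. *Let $M\ge2$, and let $\omega_m$ be the average win-rate of $q_m$ against the other $M-1$ models under independent generation. Extend the prompt by a response $O$ of a uniformly chosen $q_l$, which only the judge sees. Set $R((s,O),x)=J(s,x,O)$, and let $\Delta_m$ be the resulting score difference between $q_m$ and $p$. Then*
$$\omega_m-\omega_l=\frac M{M-1}(\Delta_m-\Delta_l).$$

When the models are $\delta$-close to $p$ and this score is stable, Theorems 4 and 5 therefore estimate the gaps in the independent ranking at the squared rate.

## 5 Discussion and Limitations

**Model assumptions.** The gain requires flips to be rare and not concentrated on a few responses. It disappears when $\Psi$ is comparable to $v$, as for a continuous score that every edit changes. Stability also fails for small $k$ if redrawing almost any token sends the response in an unrelated direction. Theorems 4 and 5 need a uniform bound on probability ratios, which a quantized model may violate on unlikely tokens. Theorem 2 needs no such bound, but by itself it saves only queries.

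**Practical considerations.** The evaluator needs next-token probabilities, control of the sampling noise, and a judge that answers consistently. A wrong guess of $k$ affects the variance and cost in Theorem 4 but introduces no bias. Simulating the bit walk takes an expected $O(K/(\delta k))$ elementary operations per round and no model calls.

**Evaluation.** Our results are theoretical, and we have not measured $\Psi/v$ or $k$ on deployed models. The constants are large and unoptimized, so the guarantees improve on coupled generation only when $\delta k$ is small. We do not know whether the factor $\log\frac1{\delta k}$ is necessary.

## 6 Conclusions

Averaging coupled pairs spends most of its budget on pairs with equal scores. A counterfactual chain lets the evaluator search for the informative pairs and correct exactly for the bias of the search. For close models and stable scores, this squares the savings of coupled generation at any response length, and no evaluator can do better by more than a logarithmic factor.

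## A Proofs

### A.1 Proof of Proposition 1

*Part 1.* Fix the history before position $i$, and let $r=q/p$ in the current context. The candidates $t^\pm$ are independent with law $p$, and $\mathbb Er(t^\pm)=1$. By symmetry, the selected token equals $a$ with probability
$$2\,p(a)\,\mathbb E\,\frac{1+r(a)-r(t^-)}2=q(a).$$
Next,
$$c_i\,\mathbb E[b_i\mid c]=\rho\sqrt{\frac{1-c_i\beta_i}{1+c_i\beta_i}}\in[\rho^2,1].$$
So (1) is a valid mean, and $P(b_i\ne c_i\mid c)\le(1-\rho^2)/2=\eta$.

*Part 2.* Fix $S$ and $U$. Since $\beta_i$ depends only on $c_{<i}$, we may draw the triples $(c_i,b_i,b_i')$ in order. Given the earlier triples, $(c_i-\beta_i)/\sqrt{1-\beta_i^2}$ has mean $0$ and variance $1$. Therefore $b_i$ and $b_i'$ have conditional mean $0$, and $b_ib_i'$ has conditional mean $\rho^2$.

These three moments determine the conditional law $\nu$ of $(b_i,b_i')$, which is the same for every history. The pairs are thus i.i.d., with uniform marginals and $P(b_i\ne b_i')=\eta$.

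*Part 3.* Let $\nu_i(c_i,b_i,b_i')$ be the conditional law of the $i$th triple. It is computable from $\beta_i$, and its sum over $c_i$ is $\nu(b_i,b_i')$. Hence
$$P(c\mid b,b')=\prod_{i=1}^K\frac{\nu_i(c_i,b_i,b_i')}{\nu(b_i,b_i')}.$$
Each factor is a distribution on $c_i$ given $c_{<i}$, and computing it takes one call to each model. ∎

### A.2 Proof of Theorem 2

Let $\pi$ be the law of $(Z_0,Z_1)$ restricted to flips. Its total mass is $v$. For a flip $e$, let $a_{j,t}(e)$ be the probability that searching a path of $2^j$ steps returns step $t$, given that step $t$ equals $e$. Put
$$A(e)=\sum_{j=0}^L\sum_{t=0}^{2^j-1}a_{j,t}(e).$$
Since $a_{0,0}=1$, we have $1\le A\le B$. By stationarity, every bounded function $f$ satisfies
$$\mathbb E\sum_{e\text{ returned}}f(e)=\int fA\,d\pi.\tag{2}$$

**Mean and cost.** By reversibility and the Markov property, the path in a trial has the law of a stationary path conditioned on step $t$ being $e$. A trial therefore succeeds with probability $A(e)/B$. The number of trials is geometric, so
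$$\mathbb E[W\mid e]=\frac1{A(e)},\qquad \mathbb E[W^2\mid e]\le\frac2{A(e)^2}.$$
By (2), the output has mean $\int\mathbb E[h\mid e]\,d\pi=\mathbb Eh(Z_0,Z_1)$.

Also by (2), the expected number of returned flips is at most $Bv$, and the expected number of trials is exactly $Bv$. Step 1 uses two queries per level and at most $L$ more per returned flip. A trial uses at most $L+2$. The expected total is at most
$$2(L+1)+LBv+(L+2)Bv=2(L+1)(1+Bv).$$

**Variance.** The contributions of the levels are independent, and each level returns at most one flip. Bounding each variance by the second moment and using (2), we get
$$\operatorname{Var}\le2\int\frac{d\pi}{A}.\tag{3}$$

To bound $A$ from below, define
$$\varphi^*(z)=\sup_{t\ge1}\frac1t\sum_{u=0}^{t-1}\mathbb E[\varphi(Z_u)\mid Z_0=z].$$
The expected number of flips in the first $t$ steps from $z$ is at most $t\varphi^*(z)$.

The dominated ergodic theorem [19] states that every stationary, nonnegative, square-integrable sequence $(F_u)$ satisfies $\|\sup_{t\ge1}t^{-1}\sum_{u<t}F_u\|_2\le2\|F_0\|_2$. Apply it to $F_u=\varphi(Z_u)$ and condition on $Z_0$. Jensen's inequality gives $\|\varphi^*\|_2\le2\sqrt\Psi$.

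For a flip $e=(z,z')$, let $\mu(e)=\max\{\varphi^*(z),\varphi^*(z')\}$. If $e$ is the only flip on a path, the search returns it. A union bound over the other $2^j-1$ steps gives
$$a_{j,t}(e)\ge1-(2^j-1)\mu(e).$$
Let $\ell$ be the largest $j\le L$ with $(2^j-1)\mu(e)\le1/2$. Then $A(e)\ge(2^{\ell+1}-1)/2$. This bound equals $B/2$ if $\ell=L$, and it exceeds $1/(4\mu(e))$ otherwise. In both cases,
$$\frac1{A(e)}\le4\mu(e)+\frac2B.$$
By reversibility and the Cauchy–Schwarz inequality,
$$\int\mu\,d\pi\le2\,\mathbb E[\varphi\,\varphi^*]\le4\Psi.$$
Substituting into (3) gives $\operatorname{Var}\le32\Psi+4v/B$.

For the last assertion, the choice of $L$ gives $1/\kappa\le B\le3/\kappa$ and $L+1\le\log_2(4/\kappa)$. Since $v\le\sqrt\Psi\le\kappa$, we have $Bv\le3$ and $v/B\le\kappa^2$. ∎

### A.3 Proof of Proposition 3

Fix the prompt and a $\delta$-biased process. Each segment of $X(b)$ is a function of its own noise values and bits. Given the earlier history, their law has a density with respect to the law with uniform bits. This density lies between $(1-2\delta)^w\ge1/2$ and $(1+2\delta)^w\le2$.

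Let $f_j$ be the probability that segment $j$ fails under uniform bits. If segment $j$ passes, let $N_j\le w$ count the bits whose change makes it fail. Otherwise let $N_j=0$. Changing a fixed bit preserves the uniform law, so $\mathbb EN_j\le wf_j$ under uniform bits. Under the biased process, it follows that
$$\mathbb E[N_j\mid\text{history}]\le2wf_j\le4w\,P(\text{segment }j\text{ fails}\mid\text{history}).$$

Let $T_j=N_j$ if no earlier segment fails, and $T_j=0$ otherwise. At most one segment is the first to fail. So, given the history through any segment $j\ge0$, the expectation of $\sum_{l>j}T_l$ is at most $4w$. Hence
$$\mathbb E\Big(\sum_jT_j\Big)^2=\sum_j\mathbb E\Big[T_j\Big(T_j+2\sum_{l>j}T_l\Big)\Big]\le9w\cdot4w .$$
If all segments pass, then $N=\sum_jT_j$. Otherwise every pivotal position lies in the first failing segment, so $N\le w$. Thus $\mathbb EN^2\le37w^2\le(7w)^2$. ∎

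### A.4 Proof of Theorem 4

**An interpolation bound.** Fix $S$, $U$ and a bit vector $y$. Obtain $y'$ by changing the bits of $y$ independently, each with probability at most $\eta$. Draw independent uniform times $\xi_i\in[0,1]$. Let $y^\lambda_i=y_i'$ if $\xi_i\le\lambda$, and $y_i^\lambda=y_i$ otherwise.

If $G(y')\ne G(y)$, then some $i$ has $y_i'\ne y_i$ and is pivotal at $y^{\xi_i}$. Whether $i$ is pivotal does not depend on coordinate $i$. Summing over $i$ and integrating over $\xi_i$ gives
$$P\big(G(y')\ne G(y)\mid y\big)\le\eta\int_0^1\mathbb E[N(y^\lambda)\mid y]\,d\lambda .$$
Now let $S$, $U$ and $y$ be random, and suppose that each $y^\lambda$ is a $\delta$-biased process. Stability and the inequalities of Minkowski and Jensen yield
$$\big\|P(G(y')\ne G(y)\mid y)\big\|_2\le\eta k.\tag{4}$$

**Bounding $v$ and $\Psi$.** Take $b,c,b'$ as in Proposition 1. Write $\varphi_p$ and $\varphi_q$ for the function $\varphi$ on runs of $p$ and of $q$.

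First apply (4) to $(y,y')=(c,b)$. The noise pair at position $i$ is independent of all variables at earlier positions. Given those variables and that pair, $y_i^\lambda$ has mean $(1-\lambda)\beta_i$. So $y^\lambda$ is $\delta$-biased, and $\|\varphi_q\|_2\le\eta k$. In particular, $v=\mathbb E\varphi_q\le2\delta k$.

Next apply (4) to $(y,y')=(b,b')$, for which $y^\lambda$ is uniform. If $G(c)\ne G(b)$, then $G(b')$ differs from at least one of them. Therefore
$$\varphi_p(b)\le P\big(G(b')\ne G(b)\mid b\big)+\mathbb E[\varphi_q(c)\mid b],$$
and $\|\varphi_p\|_2\le2\eta k$. It follows that
$$\Psi=\tfrac12\big(\|\varphi_p\|_2^2+\|\varphi_q\|_2^2\big)\le\tfrac52\eta^2k^2\le10\delta^2k^2 .$$
Theorem 2 with $\kappa=4\delta k$ gives the mean, the variance and the number of queries.

**Generations.** To draw a path, first draw the bit vectors of its $p$-runs using Proposition 1(2). Extend the path by one step at any end that is a $q$-run. This requires no model call.

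By the Markov property, the $q$-runs are independent given the $p$-runs, and each depends only on its two neighbors. We draw a $q$-run only when it is queried, using Proposition 1(3). Likewise, we decode a $p$-run only when it is queried.

In a trial, the planted flip contains a $q$-run whose values $\beta_i$ were stored when it was generated. We draw its other neighbor from (1), and then proceed as before. Thus every query costs at most one generation.

Finally, average $O(\delta^2k^2/\varepsilon^2)$ independent rounds and apply Chebyshev's inequality. ∎

### A.5 Proof of Theorem 5

**The dataset.** Consider the chain on $(S,U,b)$ that changes each bit independently with probability $\eta$, started from uniform bits. It is stationary and reversible. By (4), its value of $\Psi$ is at most $\eta^2k^2$. Run steps 1 and 2 of Algorithm 1 on this chain with $\kappa=4\delta k\le1$.

For each returned flip $(b,b')$, draw fresh times $\xi_i$, and let $z^\lambda$ interpolate from $b$ to $b'$ as in A.4. This path has at most $K$ steps. Bisecting it takes at most $\lceil\log_2K\rceil$ queries and finds a position $i^*$ that is pivotal at $z^{\xi_{i^*}}$ and has $b_{i^*}\ne b'_{i^*}$. Store $S,U,b,b',i^*,W$ and the two scores. A round costs an expected $O(\log\frac K{\delta k})$ queries and generations.

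**The estimate.** Given a model $q$, draw $c$ given $(b,b')$ for each stored flip, using Proposition 1(3). Use the mark
$$h=\big(G(b')-G(b)\big)\,\mathbf 1\{c_{i^*}=b'_{i^*}\},$$
which needs no query. Set $h=0$ on steps that are not flips. By Theorem 2, a round has mean $\mathbb Eh$ and variance $O(\delta^2k^2)$, and it needs at most three generations of $c$ in expectation.

**The bias.** In the expectation $\mathbb Eh$, the triple $(b,c,b')$ has the law in Proposition 1, and $\xi$ is independent of it. Let $D=G(c)-G(b)$, so that $\mathbb ED=\Delta$. The difference $h-D$ equals $G(b)-G(c)$ or $G(b')-G(c)$, so $|h-D|\le1$. Define three events:

- $E_1$: $G(c)$ differs from both $G(b)$ and $G(b')$.
- $E_2$: $G(c)\ne G(b)$, and some $i$ with $b_i'\ne c_i$ is pivotal at $z^{\xi_i}$.
- $E_3$: $G(c)\ne G(b')$, and some $i$ with $b_i\ne c_i$ is pivotal at $z^{\xi_i}$.

We claim that $h=D$ outside these events. If $G(b)=G(b')$, then $h=D=0$, since $E_1$ fails. If $G(c)=G(b')\ne G(b)$, then $c_{i^*}=b'_{i^*}$, since $E_2$ fails, and so $h=D$. If $G(c)=G(b)\ne G(b')$, then $c_{i^*}=b_{i^*}\ne b'_{i^*}$, since $E_3$ fails, and so $h=D=0$.

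Because $b$ and $b'$ are independent given $c$, we have $P(E_1)=\mathbb E\varphi_q^2\le\eta^2k^2$.

For $E_2$, condition on all variables except $b_i'$. This fixes whether $G(c)\ne G(b)$ and whether $i$ is pivotal at $z^{\xi_i}$. The event $b'_i\ne c_i$ still has probability at most $\eta$. Hence
$$P(E_2)\le\eta\int_0^1\mathbb E\big[\mathbf 1\{G(c)\ne G(b)\}\,N(z^\lambda)\big]\,d\lambda .$$
Fix $\lambda$ and write $z=z^\lambda$. We have
$$\mathbf 1\{G(c)\ne G(b)\}\le\mathbf 1\{G(c)\ne G(z)\}+\mathbf 1\{G(b)\ne G(z)\}.$$
Given $c$, the vector $z$ has independent coordinates with law (1). So $(z,c)$ has the same law as $(b,c)$, and the first term contributes
$$\mathbb E[\varphi_p(z)N(z)]\le2\eta k\cdot k.$$
Also, $z$ is uniform, and given $z$, the vector $b$ arises by changing each bit independently with probability $\lambda\eta$. By (4) and the Cauchy–Schwarz inequality, the second term contributes at most $\eta k\cdot k$.

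Thus $P(E_2)\le3\eta^2k^2$, and the same holds for $E_3$ by symmetry. Altogether,
$$|\mathbb Eh-\Delta|\le7\eta^2k^2\le28\,\delta^2k^2\le\varepsilon/2 .$$

**All models.** Take $O(\log(2M))$ groups of $O(\delta^2k^2/\varepsilon^2)$ rounds each, and report the median of the group means. By the inequalities of Chebyshev and Hoeffding, each model's estimate is within $\varepsilon/2$ of its value of $\mathbb Eh$, except with probability $1/(3M)$. A union bound completes the proof. ∎

### A.6 Proof of Theorem 6

Set
$$w=\lfloor k/3\rfloor\ge k/6,\qquad d=1+\lfloor\log_2M\rfloor,\qquad \gamma=\frac{140\,\varepsilon}{\delta w}.$$
Then $\delta w\le1/24$, and $\gamma\le1/2$ if $c_0$ is small enough. We take $K$ and the number of prompts sufficiently large in terms of these parameters.

**The models.** The benchmark is uniform on a set of prompts divided into $d$ equal groups. The vocabulary is $\{0,1\}$, and $p$ writes fair bits. For each $\theta\in\{\pm1\}^d$ with $\theta_1=1$, the model $q_\theta$ writes independent bits of mean $(1+\theta_g\delta)/2$ on prompts of group $g$. These $2^{d-1}\le M$ models are $\delta$-close to $p$.

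**The scores.** Let $T$ be the tribes function [20], the OR of $2^w$ ANDs on disjoint blocks of $w$ bits. On independent bits of mean $(1+\alpha)/2$, it equals $1$ with probability
$$F(\alpha)=1-\big(1-2^{-w}(1+\alpha)^w\big)^{2^w}.$$
Its derivative is
$$F'(\alpha)=w(1+\alpha)^{w-1}\big(1-2^{-w}(1+\alpha)^w\big)^{2^w-1}.$$
For $|\alpha|\le2\delta$, both $(1+\alpha)^{w-1}$ and $(1+\alpha)^w$ lie in $[7/8,8/7]$. Also, $(1-y/r)^r\ge(1-y/2)^2\ge9/49$ for $r\ge2$ and $0\le y\le8/7$. Hence
$$w/7\le F'(\alpha)\le8w/7.\tag{5}$$

For each prompt $s$, independently define a function $T_s$ as follows. Choose $T$ or its dual $y\mapsto1-T(\mathbf 1-y)$ by a fair coin. Apply it to a uniformly random ordered list of $w2^w$ distinct positions of the response. On independent bits of mean $(1+\alpha)/2$, this random function has expectation $1/2+H(\alpha)$, where
$$H(\alpha)=\tfrac12\big(F(\alpha)-F(-\alpha)\big).$$

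Draw a hidden vector $\tau\in\{\pm1\}^d$ uniformly. For each prompt $s$ in group $g$, independently draw a bit $\sigma_s$ with $P(\sigma_s=0)=(1+\tau_g\gamma)/2$. Let $\alpha(x)=\frac2K\sum_ix_i-1$, and define
$$R(s,x)=\mathbf 1\{|\alpha(x)|\le2\delta\}\cdot\big(\sigma_s\oplus T_s(x)\big).$$

**Every such score is stable.** Changing $b_i$ changes at most token $i$. The two candidate tokens agree with probability $1/2$. So, under a $\delta$-biased process, each token takes each value with conditional probability at most $(1+\delta)/2$.

By Azuma's inequality, $|\alpha(x)|\le3\delta/2$ except with probability $2e^{-\Omega(\delta^2K)}$. Since $N\le K$, the exceptional event contributes at most $1$ to $\mathbb EN^2$ for large $K$. Outside this event, one token cannot change the indicator in $R$.

Suppose that $T_s$ uses $T$; the dual case is symmetric. If $T=1$, at most $w$ positions are pivotal. If $T=0$, then $N$ is at most the number $N'$ of blocks containing exactly one zero. Any fixed pattern on $r$ positions has probability at most $((1+\delta)/2)^r$. Summing over blocks and pairs of blocks gives
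$$\mathbb EN'^2\le8w/7+(8w/7)^2\le3w^2 .$$
Hence $\mathbb EN^2\le4w^2+1\le k^2$.

**Accurate estimates reveal $\tau$.** Under each model, the indicator in $R$ equals $1$ with probability tending to one as $K$ grows. Since $H$ is odd, the expected score difference of $q_\theta$ given $\tau$ tends to
$$\gamma H(\delta)\,\frac{\langle\theta,\tau\rangle}d .\tag{6}$$
By (5), $\gamma H(\delta)\ge20\varepsilon$. With enough prompts, all actual score differences are within $\varepsilon$ of (6) with probability at least $0.99$.

Expression (6) is odd in $\theta$. So, with probability at least $0.65$, the evaluator knows it within $2\varepsilon$ for every $\theta\in\{\pm1\}^d$. In that case, a maximizer $\hat\tau$ of the estimates satisfies $\langle\hat\tau,\tau\rangle\ge0.8d$.

A guess independent of $\tau$ achieves this with probability at most $\min\{1/2,e^{-0.32d}\}$. By the data processing inequality, the mutual information $I$ between $\tau$ and the evaluator's transcript satisfies
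$$I\ge\mathrm{kl}\big(0.65\,\big\|\,\min\{1/2,e^{-0.32d}\}\big)=\Omega(d),\tag{7}$$
where $\mathrm{kl}$ is the binary Kullback–Leibler divergence.

Let $P_\tau$ be the law of the transcript given $\tau$, and let $P_0$ be its law when all the bits $\sigma_s$ are fair. Then $I\le\mathbb E_\tau\,\mathrm{KL}(P_\tau\|P_0)$.

**Arbitrary evaluators.** Reveal $\sigma_s$ and $T_s$ at the first query to prompt $s$. This adds at most $\gamma^2$ to the divergence, and later queries to $s$ add nothing. The chain rule gives $I\le\gamma^2n$. By (7), $n=\Omega(d/\gamma^2)$, which is the first bound.

**Two responses per prompt.** Queries with $|\alpha(x)|>2\delta$ have known answers, so we ignore them. For large $K$, sampling $w2^w$ positions without replacement is arbitrarily close to sampling with replacement. By (5), every remaining response therefore satisfies
$$\big|P(T_s(x)=1)-\tfrac12\big|\le3\delta w.\tag{8}$$

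Fix two such responses $x$ and $y$. Let $f_a$, for $a\in\{0,1\}^2$, be the law of $(T_s(x),T_s(y))$. Write $\bar a$ for the complement of $a$, and put
$$m_a=\tfrac12(f_a+f_{\bar a}),\qquad u_a=\tfrac12(f_a-f_{\bar a}).$$
Then $|u_a|\le m_a$. We also have
$$f_{11}-f_{00}=P(T_s(x)=1)+P(T_s(y)=1)-1,$$
$$f_{10}-f_{01}=P(T_s(x)=1)-P(T_s(y)=1).$$
So (8) gives $|u_a|\le3\delta w$.

For a prompt in group $g$, the pair of answers has law $m_a+\tau_g\gamma u_a$ under $P_\tau$, and law $m_a$ under $P_0$. The divergence between these laws is at most their $\chi^2$ divergence, which is
$$\gamma^2\sum_{a:\,m_a>0}\frac{u_a^2}{m_a}\le\gamma^2\sum_a|u_a|\le12\gamma^2\delta w .$$
This also bounds the divergence of the first answer.

By (8), each value of the first answer has probability at least $1/4$ under $P_\tau$. The chain rule then bounds the conditional divergence of the second answer by $48\gamma^2\delta w$, for either first answer and every $y$. The bound therefore holds when $y$ is chosen adaptively.

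Given $\tau$, different prompts are independent, so each query adds at most $48\gamma^2\delta w$. Thus $I\le48\gamma^2\delta w\,n$. By (7), $n=\Omega(d/(\gamma^2\delta w))$, which is the second bound. ∎

### A.7 Proof of Proposition 7

*Part 1.* A search only tests whether two scores are equal, and one comparison decides this. Let the mark be $1$ if the $q$-run is strictly preferred, and $0$ otherwise. It vanishes on steps that are not flips, and its mean is the coupled win-rate. A search at level $j$, including the evaluation of the mark, takes at most $j+2$ comparisons. Theorem 2 therefore applies.

*Part 2.* Two independent responses of the same model are exchangeable, so each model has win-rate $1/2$ against itself. Hence the expected score of $q_m$ is $\big(\frac12+(M-1)\omega_m\big)/M$. Subtracting the same identity for $q_l$ proves the claim. ∎
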